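# A square-root law for the gain from beyond-pairwise interactions over homogeneous pairwise codes with Gaussian stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulations of ten-neuron spin-glass encoders with homogeneous couplings, triplet interactions add up to 20% to the transmitted information when spikes are costly. Here we determine how large this gain can be, always measured against the best *homogeneous* pairwise network with the same firing-rate budget. For $N$ neurons with equicorrelated Gaussian inputs of correlation $\rho\ge0$, the largest gain over all reliabilities and budgets is $\sqrt{\rho N}+O(\log N)$. Triplets attain this, and no network of any order or wiring exceeds it. For $\rho=1$ and the most favorable reliability, the triplet gain is bounded when the allowed spiking probability is at least $1/2$, and is of order $\log N$ for every fixed budget below $1/2$. For bounded inputs shared by all neurons, the supremum of the gain in the low-rate limit is exactly $N/2$.

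## I. Introduction

Pairwise maximum entropy models describe many population recordings well [1], but some data require higher-order correlations (HOC) [2,3]. These correlations are closely tied to sparse firing, both in experiments [3,4] and in models with common input [5].

What do HOC contribute to coding? Tkačik *et al.* [6] optimized pairwise couplings for information transmission. Cayco-Gajic *et al.* [7] showed that stimulus-dependent triplet correlations can help to discriminate two stimuli when lower-order statistics are held fixed. Closest to our work, Zylberberg and Shea-Brown [8] optimized stimulus-independent, homogeneous couplings with and without a triplet term. For $N=10$, they found that triplets helped with Gaussian stimuli only under a firing-rate constraint, and more so for strongly correlated stimuli. Their largest gains, 15–20%, were for skewed stimuli at low rates. They suggested that the effect might grow with $N$.

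These findings leave two questions open. How large can the gain over a homogeneous pairwise network be? And how low must the firing rate be before the gain becomes large? We answer the first with matching bounds, for equicorrelated Gaussian inputs and for bounded shared inputs in the low-rate limit. We answer the second for a shared Gaussian input. Throughout, the stimulus strength is among the quantities we maximize over. We know of no earlier sharp bounds for this comparison.

## II. Results

### A. Encoding model

Following [6,8], an input $h\in\mathbb R^N$ evokes a response $\sigma\in\{0,1\}^N$ with probability

$$p(\sigma|h)=Z(h)^{-1}\exp[h\cdot\sigma+f(\sigma)],\qquad f(0)=0. \tag{1}$$

Let $K=\sum_i\sigma_i$. A network is *homogeneous of order $k$* if $f=F(K)$ for a polynomial $F$ of degree at most $k$. For $k=3$,

$$F(K)=\theta K+J\binom K2+\gamma\binom K3,$$

and pairwise networks have $\gamma=0$. This is the model simulated in [8], with the reliability $\beta$ absorbed into $h$ and the couplings.

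Fix a firing-rate budget $r\in(0,1]$. Let $MI_k$ be the supremum of the mutual information $I(h;\sigma)$, in nats, over homogeneous networks of order $k$ with $\mathbb EK\le Nr$. Let $MI_*$ be the supremum over *all* functions $f$ that meet this budget. We assume $N\ge3$ and write $\Lambda=\log(1/r)$.

The Gaussian ensemble is

$$h_i=as+b\xi_i,\qquad a=\beta\sqrt\rho,\quad b=\beta\sqrt{1-\rho}, \tag{2}$$

where $s,\xi_1,\dots,\xi_N$ are independent standard normals, $\beta>0$ and $0\le\rho\le1$.

### B. How much can HOC improve coding of Gaussian stimuli?

**Theorem 1.** *For the ensemble (2), there is an absolute constant $C$ such that, for all $N\ge3$ and $\rho\in[0,1]$,*

$$\sqrt{\rho N}-1\ \le\ \sup_{\beta,r}\frac{MI_3}{MI_2}\ \le\ \sup_{\beta,r}\frac{MI_*}{MI_2}\ \le\ \sqrt{\rho N}+C\log N .$$

*In particular, for fixed $N$ and $\rho$, and with $\beta^2=2\Lambda/N$,*

$$\liminf_{r\to0}\frac{MI_3}{MI_2}\ \ge\ \max_{1\le j\le N}\min\{1-\rho+\rho j,\ N/j\}. \tag{3}$$

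At the values $N=10$ and $\rho=0.95$ used in [8], the right side of (3) is $2.9$. The proof is in Appendices A–C.

The idea behind the upper bound is that two pairwise networks are always available: independent neurons, and a population that fires all together or not at all. Whenever the gain is large, the information about $s$ in any network is at most about $\sqrt{\rho N}$ times the geometric mean of what these two transmit.

### C. How low must the firing rate be?

For $\rho=1$, define $G_k=\sup_\beta MI_k/MI_2$, and similarly $G_*$.

**Theorem 2.** *Consider the ensemble (2) with $\rho=1$.*

*(a) If $r\ge1/2$, then $G_3$ is at most an absolute constant.*

*(b) For fixed $r<1/2$, both $G_3$ and $G_*$ are $\Theta(\log N)$ as $N\to\infty$. At $\beta=N^{-1/2}$, we have $MI_2=O(1)$ and $MI_3=\Theta(\log N)$.*

*(c) Let $r=N^{-\alpha}$ with $\alpha$ fixed and $N$ large. If $0<\alpha\le1/2$, then $cN^\alpha/\log N\le G_3\le G_*\le CN^\alpha$. If $1/2<\alpha\le1$, both gains are $\Theta(\sqrt N)$. The constants may depend on $\alpha$.*

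Parts (a) and (b) give an asymptotic form of the contrast seen numerically in [8], and they place the boundary at $r=1/2$. The proof is in Appendix D.

### D. What changes for non-Gaussian stimuli?

For a bounded, permutation-symmetric input law $P$, let $P_j$ be the tilted law proportional to $e^{h_1+\dots+h_j}P$, and put $D_j=D_{KL}(P_j\|P)$.

**Theorem 3.** *Fix $N\ge3$ and such a law $P$. As $r\to0$,*

$$\frac{MI_2}{Nr}\to\max\Big\{D_1,\frac{D_N}{N}\Big\},\qquad \frac{MI_3}{Nr},\ \frac{MI_*}{Nr}\to\max_{1\le j\le N}\frac{D_j}{j}.$$

*Among nonconstant bounded laws with $h_1=\dots=h_N$, the supremum of $\lim_{r\to0}MI_3/MI_2$ is exactly $N/2$. It is approached by positively skewed two-valued inputs.*

The ratio $D_j/j$ is an information per spike, in the spirit of Verdú's capacity per unit cost [9]. The proof is in Appendix E.

### E. How do triplet interactions produce these gains?

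At very low rates, triplets select a *burst size*. The choice

$$F(K)=\theta K-LK(K-j)^2,\qquad L\to\infty, \tag{4}$$

allows only silence or exactly $j$ spikes. In the low-rate limits of Theorems 1 and 3, a homogeneous pairwise network can spend its budget only on single spikes or on bursts of all $N$ neurons. Intuitively, single spikes pool too little input, while full bursts pay for more input than they need.

At fixed rates, triplets *move the critical point*. The pairwise Curie–Weiss model is critical only at activity $1/2$, and a cubic term can place the critical point below any budget. Critical fluctuations in such models are well understood [10,11], and their use for sensing has been studied [12]. What we add is a comparison with every homogeneous pairwise network that meets the budget.

Both constructions have $J>0$ and $\gamma<0$, the signs reported in [8]. For example, (4) gives $J=(4j-6)L$ and $\gamma=-6L$, with $j\ge2$.

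## III. Discussion and Conclusions

### A. What about unequal pairwise couplings?

Homogeneity of the baseline is essential. With unequal pairwise couplings, one can lock $j$ chosen neurons together and silence the rest, which matches our burst codes. One can also run a subpopulation at its usual critical point. Our lower bounds therefore measure what triplets achieve *while treating all neurons alike*. They are not separations from arbitrary pairwise networks. The upper bounds on $MI_*$ hold for every wiring.

### B. Summary and Conclusions

Against homogeneous pairwise codes, the largest gain for equicorrelated Gaussian inputs is $\sqrt{\rho N}+O(\log N)$. For bounded shared inputs in the low-rate limit it is $N/2$. Third order suffices to reach both extremes.

The extreme examples transmit little information per time bin, whereas in Theorem 2(b) the information itself grows with $N$. Our Gaussian examples tune $\beta$ to $N$ and $r$, and we make no claim that the gain grows at fixed $\beta$.

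## Appendix A: Information bounds and burst codes

We write $\kappa=Nr$ and let $H_b$ denote binary entropy, so that $H_b(p)\le p\log(e/p)$. Constants $c,C>0$ may change from line to line. They are absolute unless a dependence is stated.

Let $z$ be a standard Gaussian vector and $Y$ a finite-valued response with smooth positive probabilities. Gross's inequality [13] states that $\mathrm{Ent}(g)\le\frac12\mathbb E(|\nabla g|^2/g)$. Applying it to each $g=p(y|\cdot)$ and summing gives the standard bound

$$I(z;Y)\le\tfrac12\mathbb E|\nabla_z\log p(Y|z)|^2. \tag{A1}$$

A law with mean $m$ has divergence at least $|m|^2/2$ from the standard Gaussian. By Cauchy–Schwarz, for any nonconstant functions $g_i(Y)$,

$$I(z;Y)\ge\sum_i\frac{\mathrm{Cov}(z_i,g_i)^2}{2\,\mathrm{Var}(g_i)}. \tag{A2}$$

If a polynomial is nonnegative on $\{0,\dots,N\}$, subtracting a large multiple of it from $F$ confines $K$ to its zeros. The rate and the information converge by dominated convergence. We may therefore use any such limiting network whose rate is below the budget. For burst codes, equality is also allowed, by continuity in $\theta$.

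**Lemma 1.** *Let $z_1,\dots,z_n$ be jointly Gaussian, each standard. Let $Y\in\{0,\dots,n\}$ have weight $1$ at $0$ and weight $e^{\tau z_i+\theta}$ at $i$. For $0<q\le1$, there is a $\theta$ with $P(Y\ne0)<q$ and*

$$I(z;Y)\ge cq\min\{\tau^2,\log(2/q)\}. \tag{A3}$$

*If the law of $z$ is fixed, $q\to0$, and $\tau^2\sim2v\log(1/q)$ with $v>0$, one can instead obtain*

$$I(z;Y)\ge(\min\{v,1\}-o(1))\,q\log(1/q). \tag{A4}$$

*Proof.* Put $z_0=0$ and $m=\mathbb Ez_Y$. Bounding each posterior divergence by the mean of $z_i$ given $Y=i$ yields

$$I\ge\frac{m^2}{2P(Y\ne0)}. \tag{A5}$$

Among channels with a given $P(Y\ne0)$, the Gibbs channel maximizes $\tau m+H(Y|z)$. Adding the optimality inequalities for two values of $\tau$ shows that $m$ is nondecreasing in $\tau$ at fixed $P(Y\ne0)$.

It therefore suffices to bound $m$ at some $\tau_0\le\tau$. Choose the bias so that $W=\sum_ie^{\tau_0z_i+\theta}$ has mean $w\le q$. Then $P(Y\ne0)<w$. Write $p_i=P(Y=i|z)$ and $R_{il}=\mathbb Ez_iz_l\le1$. Gaussian integration by parts gives

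$$m=\tau_0\,\mathbb E\sum_{i\ge1}p_i\Big(1-\sum_{l\ge1}R_{il}p_l\Big)\ge\tau_0\,\mathbb E\frac{W}{(1+W)^2}.$$

For (A3), take $w=q/8$ and $\tau_0^2=\min\{\tau^2,\log(2/q)\}$. The last expectation is at least $\mathbb E(W-2W^2)\ge w-2w^2e^{\tau_0^2}\ge w/2$. Now apply (A5).

For (A4), take $w=q$ and $\tau_0^2=2v_0\log(1/q)$ with $0<v_0<\min\{v,1\}$. The expectation equals $(q/n)\sum_i\mathbb E_i(1+W)^{-2}$, where $\mathbb E_i$ tilts the law by $e^{\tau_0z_i}$. This tilt shifts each coordinate upward by at most $\tau_0$. Each term of $W$ is then at most $q^{1-v_0}e^{O_P(\tau_0)}$, which tends to zero in probability. So the expectation is $(1-o(1))q$. Apply (A5) and let $v_0\uparrow\min\{v,1\}$. ∎

A code with $K\in\{0,j\}$ is an instance of Lemma 1, with $n=\binom Nj$ and $\tau^2=a^2j^2+b^2j$. It is available at order three by (4). For $j=1$ and $j=N$ it is available at order two, through the penalties $K(K-1)$ and $K(N-K)$.

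## Appendix B: The upper bound in Theorem 1

Assume first that $r\le1/2$. Put $q=\min\{\kappa,1\}$ and $M=MI_2$, and note that $\Lambda\ge\log(2/q)$.

Let $U(r)=\varphi(\Phi^{-1}(r))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This is the largest value of $\mathbb E[s\mathbf 1_E]$ over events of probability $r$. It is concave, and it increases on $[0,1/2]$.

### 1. Arbitrary networks

Independence of $s$ and $\xi$ gives $I(h;\sigma)\le A+B$, where $A=I(s;\sigma|\xi)$ and $B=I(\xi;\sigma|s)$. By (A1) and integration by parts,

$$A\le\tfrac12a^2\,\mathbb E\,\mathrm{Var}(K|h)=\tfrac12a\,\mathbb E[sK].$$

Given $\xi$, the count $K$ is sufficient for $s$, so also $A\le H(K)$. Since $K^2\le NK$ and $P(K>0)\le q$,

$$A\le\min\{\tfrac12a^2N^2r,\ \tfrac12aNU(r),\ q\log(eN/q)\}. \tag{B1}$$

Similarly, (A1) and $H(\sigma)\le NH_b(r)$ give

$$B\le\kappa\min\{\tfrac12b^2,\ \log(eN/\kappa)\}. \tag{B2}$$

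### 2. Pairwise networks

Lemma 1, for bursts of size $N$ and of size $1$, gives

$$M\ge cr\min\{a^2N^2,\Lambda\},\qquad M\ge cq\min\{\beta^2,\log(2/q)\}. \tag{B3}$$

Next take the size-$N$ code at rate $r$, for which $\tau\ge aN$. Compare it, in the variational principle of Lemma 1, with a deterministic threshold of the same rate. This gives $\tau m+H_b(r)\ge\tau U(r)$. Hence, for $a>0$, (A5) yields

$$M\ge\frac1{2r}\Big(U(r)-\frac{H_b(r)}{aN}\Big)_+^2. \tag{B4}$$

If $\kappa>1$, let $j=\lceil\kappa\rceil-1$, so that $\kappa/2\le j<\kappa\le N/2$. Confine $K$ to $j$ with the penalty $(K-j)^2$. The shared input then cancels. The function

$$\psi(b)=\mathbb E\log\operatorname*{avg}_{\sigma:\,K=j}e^{b\xi\cdot\sigma}$$

is convex, with $\psi(0)=0$ and $\psi'(b)=\mathbb E[\xi\cdot\sigma]$.

A uniform $j$-set can be drawn by choosing $j$ disjoint pairs at random and then one member of each pair. Jensen's inequality therefore gives

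$$\psi(b)\ge j\,\mathbb E\log\cosh(b\xi_1/\sqrt2)\ge cj\min\{b^2,b\}.$$

Thus $\mathbb E[\xi\cdot\sigma]\ge cj\min\{b,1\}$. By (A2), $I\ge(\mathbb E[\xi\cdot\sigma])^2/(2j)$, and so

$$M\ge c\kappa\min\{b^2,1\}\qquad(\kappa>1). \tag{B5}$$

Finally, take independent neurons with $y_i=e^{h_i+\theta}$ and $\mathbb Ey_i=r$. Put

$$d=\mathbb E[y_1/(1+y_1)^2]\ge r(1-2re^{\beta^2}).$$

Then $\mathrm{Cov}(s,K)=aNd$, $\mathrm{Cov}(\xi_i,\sigma_i)=bd$ and $\mathrm{Var}(\sigma_i)\le r$. The mean $\mathbb E[\sigma_1|s]$ is a 1-Lipschitz function of $\mathbb E[y_1|s]=re^{as-a^2/2}$. Hence $\mathrm{Cov}(\sigma_1,\sigma_2)\le r^2(e^{a^2}-1)$. By (A2),

$$M\ge\frac{\beta^2\kappa}{2}\cdot\frac{(1-2re^{\beta^2})_+^2}{1+\kappa(e^{\beta^2}-1)}. \tag{B6}$$

### 3. Comparing the bounds

Equation (B2) gives $B\le CM\log N$, using (B3) when $\kappa\le1$ and (B5) when $\kappa>1$.

It remains to bound $\Gamma=A/M$. Put $\epsilon=(\log N)/\Gamma$. We may assume that $\epsilon$ is below a small absolute constant, since otherwise $\Gamma=O(\log N)$.

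The third bound in (B1) gives

$$M=O(\epsilon q\log(2/q)). \tag{B7}$$

By (B3), it follows that $\beta^2=O(\epsilon\log(2/q))$. Bernoulli's inequality then gives

$$e^{\beta^2}\le1+O(\epsilon/q). \tag{B8}$$

If $a^2N^2\le\Lambda$, then (B1) and (B3) would give $\Gamma=O(1)$, which we have excluded. Hence $M\ge cr\Lambda$, and this has two consequences.

First, $aNU(r)\ge2\Gamma M\ge c\Gamma H_b(r)$. So (B4) yields

$$M\ge(1-O(\epsilon))\frac{U(r)^2}{2r}. \tag{B9}$$

Second, (B7) and $\Lambda\ge\log(2/q)$ give $r=O(\epsilon q)$. With (B8), this shows $re^{\beta^2}=O(\epsilon)$.

We also have $\kappa(e^{\beta^2}-1)=O(\epsilon)$. For $\kappa\le1$, this is (B8). For $\kappa>1$, we have $\beta^2=O(\epsilon)$, so (B6) gives $M\ge c\min\{\beta^2\kappa,1\}$, and (B7) forces $\beta^2\kappa=O(\epsilon)$. Therefore (B6) becomes

$$M\ge(1-O(\epsilon))\frac{\beta^2Nr}{2}. \tag{B10}$$

The geometric mean of (B9) and (B10) is

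$$M\ge(1-O(\epsilon))\tfrac12\beta\sqrt N\,U(r).$$

By (B1), $A\le\sqrt{\rho N}\cdot\frac12\beta\sqrt N\,U(r)$. Hence $(1-O(\epsilon))\Gamma\le\sqrt{\rho N}$, that is, $\Gamma\le\sqrt{\rho N}+O(\log N)$.

For $r>1/2$, use the bounds

$$A\le\min\{a^2N^2/8,\log(N+1)\},\qquad B\le N\min\{b^2/8,\log2\}.$$

Applying (B3) and (B5) at budget $1/2$ shows that the gain is $O(\log N)$. This proves the upper bound. ∎

For later use, $A\le\log(N+1)$, (B1), (B3) and the bound on $B$ also give

$$\frac{MI_*}{MI_2}\le\frac{C\log N}{r\Lambda}\qquad(r\le1/2). \tag{B11}$$

## Appendix C: The lower bound in Theorem 1

Fix $N$ and $\rho$, set $\beta^2=2\Lambda/N$, and let $r\to0$. Error terms may depend on $N$ and $\rho$, but they are uniform over networks that meet the budget.

The summed input $h_S$ to a set $S$ of $j$ neurons has variance $2v_j\Lambda$, where $v_j=j(1-\rho+\rho j)/N$. By (A4) with $q=Nr/j$,

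$$MI_3\ge\big(\min\{1-\rho+\rho j,N/j\}-o(1)\big)r\Lambda.$$

To prove (3), it therefore suffices to show that $MI_2\le(1+o(1))r\Lambda$.

### 1. Pairwise networks cannot use intermediate burst sizes

Since $Z\ge1+e^{h_S+F(j)}$, the budget implies

$$\mathbb E\min\{1,e^{h_S+F(j)}\}\le2Nr.$$

For fixed $0<y<1$, the event $h_S\ge2y\sqrt{v_j}\,\Lambda$ has probability $e^{-(y^2+o(1))\Lambda}$, which is much larger than $r$. Hence

$$-F(j)\ge(2y\sqrt{v_j}+1-y^2-o(1))\Lambda.$$

Optimizing over $y$ gives

$$-F(j)\ge(\Psi(v_j)-o(1))\Lambda,\qquad \Psi(v)=\begin{cases}1+v,&v\le1,\\2\sqrt v,&v\ge1.\end{cases} \tag{C1}$$

Regard $j\in[1,N]$ as real. The function $\Psi(v_j)/j$ is continuously differentiable, and its two branches are

$$\frac1j+\frac{1-\rho+\rho j}{N}\qquad\text{and}\qquad2\sqrt{\frac{\rho+(1-\rho)/j}{N}}.$$

Both are convex. The first is strictly convex and applies near $j=1$. So the function lies strictly below its chord on $(1,N)$.

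For a pairwise network, $-F(j)/j$ is affine in $j$. Applying (C1) at $j=1$ and $j=N$ thus gives a constant $\delta>0$ such that, for small $r$,

$$-F(j)\ge(\Psi(v_j)+\delta)\Lambda\qquad(2\le j\le N-1).$$

Take $t=\min\{1,v_j^{-1/2}\}$, for which $t\Psi(v_j)-t^2v_j=1$. Each pattern of such a size $j$ then has probability at most

$$\mathbb E\min\{1,e^{h_S+F(j)}\}\le\mathbb Ee^{t(h_S+F(j))}\le r^{1+t\delta}.$$

### 2. Information in the remaining patterns

Write $I=\sum_\sigma p_\sigma d_\sigma$. Here $p_\sigma$ is the probability of $\sigma$, and $d_\sigma\le\log(1/p_\sigma)$ is the divergence of its posterior from the prior. We use the inequality $p\log(1/p)\le p\Lambda+r$.

The intermediate patterns contribute $O(r)$. Silence contributes at most $1-p_0\le Nr$. The all-on pattern contributes at most $P(K=N)\Lambda+r$.

Now consider the pattern in which only neuron $i$ fires, with probability $p\le Nr$ and divergence $d$. Its conditional probability is at most $e^{h_i+F(1)}$. The posterior mean of $h_i$ is at most $\beta\sqrt{2d}$. Hence

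$$d\le2\sqrt{d\Lambda/N}+F(1)+\log(1/p).$$

By (C1), $F(1)\le-(1+1/N-o(1))\Lambda$. Multiplying by $p$ and completing the square gives

$$p\big(\sqrt d-\sqrt{\Lambda/N}\big)^2=o(r\Lambda),$$

so $pd\le p\Lambda/N+o(r\Lambda)$. Summing all contributions,

$$I\le\frac\Lambda N\big[P(K=1)+NP(K=N)\big]+o(r\Lambda)\le(1+o(1))r\Lambda.$$

This proves (3).

If $\rho\ge1/N$, the choice $j=\lfloor\sqrt{N/\rho}\rfloor$ makes both entries in (3) at least $\sqrt{\rho N}-1$. For smaller $\rho$, the lower bound is trivial. ∎

## Appendix D: Dependence on the firing rate

Here $\rho=1$, so a homogeneous network has $I=I(s;K)$. Put $u=(j+1)/(N+1)$ and $\lambda(u)=\log[u/(1-u)]$. Then

$$\log\frac{p(K=j|s)}{p(K=j+1|s)}=\Delta(u)-\beta s,\qquad\Delta=\lambda-T, \tag{D1}$$

where $T(u)=F(j+1)-F(j)$. At order $k$, the function $T$ is an arbitrary polynomial of degree at most $k-1$.

We repeatedly use a *geometric tail bound*. If probabilities fall by a factor $e^{-\epsilon}$ or more at each step along a run of integers, then the part of the run at least $t$ steps from its start has probability at most $e^{-\epsilon t}$.

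### 1. Pairwise networks below rate one half

**Lemma 2.** *Fix $\bar r<1/2$. For large $N$, $1/N\le r\le\bar r$ and $\beta\le N^{-1/4}$, we have $MI_2\le C(r\Lambda+\beta^2Nr)$, with $C$ depending only on $\bar r$.*

*Proof.* Put $x_0=\theta+J(N-1)/2$ and $x=x_0+\beta s$. The count has law

$$p_x(j)\propto\binom Nj e^{xj-Jj(N-j)/2}.$$

Let $\hat K=\min\{K,N-K\}$. Since $P(K>N/2)\le2r$, we have $I\le Cr\Lambda+I(s;\hat K)$.

The $x$-derivative of the log-probability of $\hat K=j$ is $(N/2-j)\tanh[x(N/2-j)]$, minus its mean. This function is 2-Lipschitz in $j$. By (A1),

$$I(s;\hat K)\le2\beta^2\,\mathbb E\,\mathrm{Var}(\hat K|s).$$

Let $Q$ be $p_{-|x|}$ conditioned on $K\le N/2$. By reflection symmetry, the law of $\hat K$ given $s$ is at most $2Q$ pointwise. Therefore $\mathrm{Var}(\hat K|s)\le2\,\mathrm{Var}_Q(K)$. Also $\mathbb E_QK\le\mathbb E[K|s]$.

We will find a constant $\eta>0$ such that

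$$\mathrm{Var}_Q(K)\le C(1+\mathbb E_QK)\qquad\text{whenever }|x-x_0|\le\eta. \tag{D2}$$

This suffices, because $N^2P(|\beta s|>\eta)\to0$ and $Nr\ge1$.

At field $-|x|$, the log-ratio in (D1) is

$$g(u)=\lambda(u)+\tfrac12J(N+1)(1-2u)+|x|.$$

It satisfies $g(0^+)=-\infty$, $g(1/2)\ge0$ and

$$-g''(u)=\frac{1-2u}{u^2(1-u)^2}.$$

By concavity on $(0,1/2]$, it has a root $u_*$, is negative and increasing before $u_*$, and is nonnegative on $[u_*,1/2]$. Fix $\bar r<y_0<y_1<y_2<1/2$.

*The root is at most $y_1$.* Otherwise, the curvature on $[y_0,y_1]$ gives $g\le-c_1$ on $(0,y_0]$, for some $c_1>0$ depending only on $y_0$ and $y_1$. Set $\eta=c_1/4$.

Every field $x'$ within $\eta$ of $x_0$ satisfies $x'\ge-|x|-2\eta$. Its log-ratio is therefore at most $-c_1/2$ on $(0,y_0]$, and its mean count is at least $y_0N-O(1)$. Such fields have probability $1-o(1)$, which contradicts the budget.

*The law $Q$ concentrates near the root.* Choose $\delta>0$ with $y_1/(1-\delta)\le y_2$ and $(1+\delta)y_2<1/2$. For $u\in[u_*/(1-\delta),y_2]$, we have $g((1\pm\delta)u)\ge0$, and $-g''\ge c/u^2$ between these two points. So $g(u)\ge c$ on that interval. By concavity, for every $u\le y_2$, the function $g$ has the sign of $u-u_*$ and

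$$|g(u)|\ge c\min\{1,|u-u_*|/u_*\}.$$

Put $\mu=(N+1)u_*$ and $w=\sqrt{\mu+1}$. Outside the window $|j+1-\mu|\le w$, the probabilities decay by a factor $e^{-c/w}$ or more per step, as long as $u\le y_2$. Beyond $y_2$ they are nonincreasing and at most $e^{-c\sqrt N}$. Hence

$$\mathbb E_Q(K+1-\mu)^2\le C(\mu+1).$$

This also implies $\mu\le2\mathbb E_QK+C$, and (D2) follows. ∎

### 2. What triplet networks can and cannot transmit

**Lemma 3.** *Let $\ell>0$. Suppose that $\Delta$ is increasing, and that $\Delta'\asymp\beta/\ell$ wherever $\beta/2\le\Delta\le3\beta$. If $X=N\ell\min\{\beta,1\}$ is sufficiently large, then $I\ge c\log X$. The constants depend only on those in the hypothesis.*

*Proof.* For $s\in[1,2]$, the root $u_s=\Delta^{-1}(\beta s)$ satisfies $du_s/ds\asymp\ell$. Put $\eta=X^{-1/3}$. When $|u-u_s|\ge\ell\eta$, the log-ratio (D1) has the sign of $u-u_s$ and magnitude at least $c\beta\eta$.

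Since $N\ell\eta\ge X^{2/3}$, the geometric tail bound shows that $(K+1)/(N+1)$ lies within $3\ell\eta$ of $u_s$, except with probability at most $2e^{-cX^{1/3}}$.

Consider the event that this happens and $s\in[1,2]$. It has probability at least $c$ under the joint law of $(s,K)$, and probability $O(\eta)$ under the product of the marginals. Data processing gives $I\ge c\log(1/\eta)-C$. ∎

**Lemma 4.** *Every homogeneous triplet network has $I\le C+\log(1+N\beta^{4/3})$.*

*Proof.* Because $T$ is quadratic, $\Delta'''=\lambda'''\ge32$. So $\Delta$ has at most three monotone pieces. Taking a third finite difference shows that any interval on which $|\Delta|\le2\epsilon$ has length at most $3\epsilon^{1/3}$.

Condition on $t=\lceil|s|\rceil$, which costs $H(t)=O(1)$, and set $\epsilon=\beta t$. The counts split into $O(1)$ intervals that depend only on $t$. Each interval either has length $O(1+N\epsilon^{1/3})$, or carries probabilities that decay from one end by a factor $e^{-\epsilon}$ or more per step. The mean distance from $K$ to the set of interval endpoints is therefore $O(1+N\epsilon^{1/3}+1/\epsilon)$.

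Group the counts into cells of $\lceil1/\epsilon\rceil$ consecutive integers. The cell of $K$ is specified by an endpoint and an integer offset of mean magnitude $O(1+N\epsilon^{4/3})$. Its entropy is thus at most $C+\log(1+N\epsilon^{4/3})$.

Within a cell, the conditional law given $s$ is at most $e$ times the conditional law at $s=0$. The position within the cell therefore adds at most one nat. Averaging over $t$ finishes the proof. ∎

### 3. Proof of Theorem 2

For fixed $0<y\le1/2$, define the *critical network at $y$* by taking $T$ to be the quadratic Taylor polynomial of $\lambda$ at $y$. Then $\Delta(y)=0$ and $\Delta'(u)\ge16(u-y)^2$. Moreover, $\Delta'(u)\asymp(u-y)^2$ on compact subsets of $(0,1)$.

For $\beta\le1$, Lemma 3 therefore applies with $\ell=\beta^{1/3}$ and constants depending on $y$. At $y=1/2$, the polynomial $T$ is linear, so the network is pairwise. Its rate is then $1/2$ by symmetry.

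**(a)** Put $X=N\min\{\beta,1\}^{4/3}$. By Lemma 4, (A1) and $H(K)\le\log(N+1)$,

$$MI_3\le\min\{\beta^2N^2/8,\ C+\log(1+X)\}.$$

If $X$ is bounded, compare this with (B3) at budget $1/2$.

If $X$ is large, Lemma 3 gives $MI_2\ge c\log X$. For $\beta\le1$, use the critical network at $1/2$. For $\beta>1$, use $\Delta(u)=\lambda(u)+12\beta(u-1/2)$ and $\ell=1$. This network is also pairwise, with rate $1/2$.

**(b)** Take $\beta=N^{-1/2}$ and the critical network at $y=r/2$. For each fixed $s$, (D1) and the geometric tail bound give $K/N\to y$ in probability. The budget is therefore met for large $N$.

Lemma 3, with $X=N^{1/3}$, gives $MI_3\ge c\log N$, and trivially $MI_3\le\log(N+1)$. Lemma 2 gives $MI_2=O(1)$. The upper bound on $G_*$ is (B11).

**(c)** Take $\beta^2=(\log N)/N$. Lemma 2 gives $MI_2\le Cr\log N$. Use bursts of size $j=\lceil\max\{\kappa,\sqrt N\}\rceil$, so that $\tau^2\ge\log N$, and apply (A3) with $q=\kappa/j$.

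For $\alpha\le1/2$, this gives $MI_3\ge c$. For $\alpha>1/2$, it gives $MI_3\ge cr\sqrt N\log N$. The upper bounds follow from (B11) and Theorem 1, respectively. ∎

## Appendix E: Information per spike for bounded stimuli

Constants here may depend on $N$ and $P$. Since $h$ is bounded, the budget forces $e^{f(\sigma)}=O(r)$ for every $\sigma\ne0$. Hence $Z(h)=1+O(r)$ uniformly.

A pattern with $j\ge1$ spikes therefore has posterior divergence $D_j+O(r)$, and silence has divergence $O(r^2)$. For every network that meets the budget,

$$I=\sum_{j\ge1}P(K=j)D_j+O(r^2),\qquad\sum_jjP(K=j)\le Nr. \tag{E1}$$

This bounds $MI_*/(Nr)$ by $\max_jD_j/j+O(r)$. The burst codes (4) attain that value in the limit.

For a pairwise network, $F(1)$ and $F(N)$ are at most $-\Lambda+O(1)$, and $F(j)/j$ is affine. Interpolation gives

$$F(j)\le-\frac{j(N+1-j)}{N}\Lambda+O(1).$$

The coefficient of $-\Lambda$ exceeds $1$ for $2\le j\le N-1$, so these counts have probability $o(r)$. Bursts of size $1$ and $N$ are available at order two. Together with (E1), this proves the formula for $MI_2$.

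For a shared input, let $\psi$ be its cumulant generating function. Then $D_j=\int_0^jt\psi''(t)\,dt$ is nondecreasing in $j$. For $j\ge2$,

$$\frac{D_j}{j}\le\frac N2\cdot\frac{D_N}{N},$$

so the limiting gain is at most $N/2$.

Finally, let the shared input equal $t$ with probability $e^{-3t/2}$, and $0$ otherwise. As $t\to\infty$, we have $D_1\le te^{-t/2}\to0$. For every $j\ge2$, the tilted law concentrates on the value $t$, and $D_j=3t/2+o(1)$. The limiting gain therefore tends to $N/2$. ∎
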